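\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\title{Can an Over-complete Random Tensor Be Free of\\ Spurious Local Minima?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the standard objective on the sphere for decomposing a fourth-order tensor with $k$ non-orthogonal components in dimension $d$. We prove that if the components are Gaussian and $k\le 100d$, then, except with exponentially small probability, \textit{every} local minimum on the sphere is close to a component. The weights may be \textit{arbitrary} positive numbers. Earlier guarantees for this objective with random components either required $k=\bO(\sqrt d)$ and nearly equal weights, or covered only a sublevel set. We also give a sharp \textit{deterministic} condition. If the matrix $U$ of unit components has $\|U\|^2<3$, then every local minimum is within $47(3-\|U\|^2)^{-5/2}\kappa\sqrt k\tau^3$ of a component, for any weight ratio $\kappa$ and any incoherence coefficient $\tau$. The constant $3$ cannot be increased, even for incoherent tight frames with equal weights.
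\end{abstract}

\section{Introduction}

Many latent variable models, including Gaussian mixtures, topic models and hidden Markov models, can be learned by writing a moment tensor as a sum of rank-one terms \citep{AGHKT}. Such a decomposition is unique under mild conditions \citep{Kruskal}, but computing it is NP-hard in the worst case \citep{HL}. The problem is well understood for orthogonal components, where local search finds the components and nothing else \citep{AGHKT,GHJY}. Whitening reduces linearly independent components to this case. It does not do so for over-complete tensors, whose rank $k$ exceeds the dimension $d$.

Several works therefore study non-orthogonal components directly. \citet{AGJ} analyze alternating rank-one updates from a suitable initialization. \citet{SBRL} prove that every local minimum is within $\bO(\kappa\sqrt k\tau^3)$ of a component, provided that the incoherence coefficient $\tau$ satisfies $k\tau\le0.05$ and the ratio $\kappa$ of the largest to the smallest weight is at most $5/4$. For random components this requires $k=\bO(\sqrt d)$. \citet{Qu} treat equal weights and incoherent unit norm tight frames, with $k/d$ below a bound that tends to $3$ as $\tau\to0$, and ask whether this bound can be improved. \citet{GM} treat Gaussian components with equal weights and $d^{1+\epsilon}<k<d^{2-\epsilon}$. Their result covers only points whose objective value is better than that of a random guess, and they leave the rest of the sphere open. \citet{KKP} obtain a global guarantee when $k/d$ is a small constant, but for a different objective. We know of no earlier result that rules out spurious local minima on the whole sphere for an over-complete tensor with independent random components. \textit{In this paper we rule them out for all $k\le100d$, with no restriction on the positive weights.}

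We now fix the notation. Let $T=\sum_{i=1}^k\lambda_iu_i^{\otimes4}$, with nonzero $u_i\in\R^d$ and $\lambda_i>0$. The problem of interest is
\begin{equation}\label{eq:opt}
\min_{w\in\M}\ f(w)=-\frac14T(w,w,w,w)=-\frac14\sum_{i=1}^k\lambda_i(u_i^Tw)^4,\qquad \M=\{w:\|w\|=1\}.
\end{equation}
Let $U=[u_1,\dots,u_k]$, with operator norm $\|U\|$, and let $\bar u_i=u_i/\|u_i\|$. We write
\[
\kappa=\frac{\max_i\lambda_i}{\min_i\lambda_i},\qquad \tau=\max_{i\ne j}|\bar u_i^T\bar u_j|,\qquad \dist(w,u_i)=\min_\pm\|w\pm\bar u_i\|.
\]
As in the works above, a local minimum is called spurious if it is far from every component.

Section~\ref{sec:opt} presents the optimality conditions. In Section~\ref{sec:geo} we obtain the error bound of \citet{SBRL} for unit components under the single hypothesis $\|U\|^2<3$ (Theorem~\ref{thm:det}). We also show that $3$ is the exact limit, already in the setting of \citet{Qu} (Theorem~\ref{thm:sharp}). Gaussian components violate this hypothesis as soon as $k\ge0.54d$, and at $k=100d$ they have $\|U\|^2\approx121$. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:random}, shows that they nevertheless have no spurious local minima.

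\section{Optimality Conditions for the Weighted Problem}\label{sec:opt}

For $w\in\M$, let $P_w=I-ww^T$, $c_i=u_i^Tw$ and $\mu=\sum_i\lambda_ic_i^4$. A local minimizer of \eqref{eq:opt} satisfies:
\begin{itemize}
\item First-order condition: $\nabla_\M f(w)=-P_w\sum_i\lambda_ic_i^3u_i=0$.
\item Second-order condition: $\nabla^2_\M f(w)=\mu P_w-3\sum_i\lambda_ic_i^2P_wu_iu_i^TP_w\succeq0$.
\end{itemize}
It also has $\mu>0$, because $f\le0$ and $f$ does not vanish on an open subset of $\M$. We call $w$ \textit{stable} if $\mu>0$ and both conditions hold. All our guarantees are proved for stable points, so they also exclude degenerate saddles with $\mu>0$ far from the components.

When $\mu>0$, define
\[
\rho_i=\frac{\lambda_ic_i^2}{\mu},\qquad H=3\sum_i\rho_iu_iu_i^T,\qquad r_i=\sqrt{1-(\bar u_i^Tw)^2}.
\]
Then $\dist(w,u_i)\le\sqrt2\,r_i$. The first-order condition says that $Hw=3w$, and the Hessian is then the restriction of $\mu(I-H)$ to $w^\perp$. Hence every stable point satisfies
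\begin{equation}\label{eq:cond}
\sum_i\rho_ic_i^2=1,\qquad w=\sum_i\rho_ic_iu_i,\qquad H\preceq I+2ww^T.
\end{equation}
Testing the Hessian along one component, as in \citet{Qu}, gives the following inequality.

\begin{lemma}\label{lem:rho}
If $w$ is stable, then $\rho_i\|u_i\|^2(1+2r_i^2)\le1$ for every $i$.
\end{lemma}
\begin{proof}
Let $x=(I+2ww^T)^{-1}u_i=u_i-\frac23c_iw$. By \eqref{eq:cond}, $3\rho_i(u_i^Tx)^2\le x^T(I+2ww^T)x=u_i^Tx$. The claim follows from $3u_i^Tx=\|u_i\|^2(1+2r_i^2)>0$.
\end{proof}

\section{Geometric Analysis for Deterministic Components}\label{sec:geo}

In this section the $u_i$ are unit vectors. Let $B=\|U\|^2$ and
\[
\xi=\max_i\frac1{\lambda_i}\Big(\sum_{j\ne i}\lambda_j^2(u_i^Tu_j)^6\Big)^{1/2}\le\kappa\min\big\{\sqrt k\,\tau^3,\ \sqrt{B-1}\,\tau^2\big\}.
\]
The first lemma shows that, when $\xi$ is small, a stable point is nearly orthogonal or nearly parallel to each component.

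\begin{lemma}\label{lem:dich}
If $w$ is stable, then $r_i|c_i|^5\le\frac{27}8\sqrt B\,\xi$ for every $i$.
\end{lemma}
\begin{proof}
We may assume $r_i>0$ and $c_i\neq0$. Let $e=w-c_iu_i$, $e_j=u_j^Te$ and $x_j=c_iu_i^Tu_j$. Then $c_j=x_j+e_j$, $e_i=0$ and $e^Tw=\|e\|^2=r_i^2$. Put $\omega_j=\lambda_j|e_j|/\mu$ and $N=\sum_j\omega_j|c_j|^3$. By \eqref{eq:cond},
\[
r_i^2=\sum_j\rho_jc_je_j\le N,\qquad
\sum_j\omega_jc_j^2|e_j|=\frac{e^THe}3\le\frac{r_i^2+2r_i^4}3\le\Big(1-\frac23c_i^2\Big)N.
\]
Since $|c_j|\le|e_j|+|x_j|$, H\"older's inequality gives
\[
\frac23c_i^2N\le\sum_j\omega_jc_j^2|x_j|\le N^{2/3}\Big(\sum_j\omega_j|x_j|^3\Big)^{1/3}.
\]
By Cauchy--Schwarz and $\sum_je_j^2\le Br_i^2$, it follows that
\[
\frac8{27}c_i^6r_i^2\le\sum_{j\ne i}\omega_j|x_j|^3\le\frac{\lambda_i|c_i|^3}{\mu}\,\xi\sqrt B\,r_i=\rho_i|c_i|\,\xi\sqrt B\,r_i.
\]
Lemma~\ref{lem:rho} gives $\rho_i\le1$, which finishes the proof.
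\end{proof}

\begin{theorem}\label{thm:det}
If $B<3$, then for any positive weights and any stable point $w$ there is an index $i$ with $c_i^2\ge(3-B)/2$ and
\[
\dist(w,u_i)\le\min\Big\{\sqrt{B-1},\ \frac{47\,\xi}{(3-B)^{5/2}}\Big\}.
\]
\end{theorem}
\begin{proof}
Choose $i$ with the largest $\rho_i$. Then $1=\sum_j\rho_jc_j^2\le B\rho_i$, so Lemma~\ref{lem:rho} gives $1+2r_i^2\le B$. This proves the bound on $c_i^2$ and the first bound on the distance. The second follows from Lemma~\ref{lem:dich}, since $\sqrt2\cdot\frac{27}8\cdot\sqrt3\cdot2^{5/2}<47$.
\end{proof}

\begin{remark}
We always have $B\le1+(k-1)\tau$. Thus the error bound $\bO(\kappa\sqrt k\tau^3)$ holds for $k\tau\le1.99$ and every $\kappa$, compared with $k\tau\le0.05$ and $\kappa\le5/4$ in \citet{SBRL}.
\end{remark}

The next lemma counts the local minima.

\begin{lemma}\label{lem:count}
Suppose that every stable point has $\max_i|c_i|\ge b$, where $0<b\le1$. Suppose also that some $r>4\sqrt B\,b^{-5}\xi$ satisfies $B\kappa(\tau+r)^2\le1/16$. Then there are exactly $2k$ stable points. They are strict local minimizers, one within $\sqrt2\,r$ of each $\pm u_i$.
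\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dich}, every stable point lies in one of the $2k$ caps $\{r_i\le r,\ \pm c_i>0\}$. On such a cap $|c_j|\le\tau+r\le1/4$ for $j\ne i$, so the caps are disjoint. For $w$ in the cap and a unit vector $v\perp w$,
\[
v^T\nabla_\M^2f(w)v\ge\lambda_i\big[(1-r^2)^2-3r^2-3B\kappa(\tau+r)^2\big]\ge\lambda_i/2.
\]
Hence $f$ is strongly geodesically convex on the cap and has at most one stationary point there. At the center, $\|\nabla_\M f\|\le\lambda_i\sqrt B\,\xi$. The boundary is at geodesic distance $l\ge r>4\sqrt B\,\xi$, so $f$ exceeds its central value there by at least $\lambda_il(l/4-\sqrt B\,\xi)>0$. Thus $f$ attains its minimum over the cap in the interior.
\end{proof}

For fixed $B<3$, Theorem~\ref{thm:det} and Lemma~\ref{lem:count} give exactly $2k$ local minima whenever $\kappa\tau^{4/3}$ is below a constant depending only on $B$. At $B=3$ spurious minima can appear.

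\begin{theorem}\label{thm:sharp}
For all large $d$ there are $k=3d$ unit vectors with $UU^T=3I$ and $\tau=\bO(\sqrt{\log d/d})$ such that \eqref{eq:opt}, with equal weights, has a strict local minimizer $w$ with $\max_i|c_i|=\sqrt{3/d}$.
\end{theorem}
\begin{proof}
Fix $w\in\M$, and let the unit vectors $z_1,\dots,z_d$ form a regular simplex in $w^\perp$. Then $\sum_iz_i=0$ and $\sum_iz_iz_i^T=\frac d{d-1}P_w$. For $i\le d$ let
\[
u_i=\sqrt{3/d}\;w+\sqrt{1-3/d}\;z_i.
\]
These vectors have pairwise inner products $2/(d-1)$. For the other $2d$ components, take two copies of the simplex under independent uniform rotations of $w^\perp$. Concentration on the sphere and a union bound give $\tau=\bO(\sqrt{\log d/d})$ with positive probability. Moreover, $UU^T=3ww^T+\frac{(d-3)+2d}{d-1}P_w=3I$.

At $w$ we have $\rho_i=1/3$ for $i\le d$ and $\rho_i=0$ otherwise. Therefore $H=3ww^T+\frac{d-3}{d-1}P_w$. So the gradient vanishes and the Hessian is positive definite.
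\end{proof}

\section{Extension to the Random Over-complete Scenario}\label{sec:random}

By Theorem~\ref{thm:sharp}, frame bounds and incoherence cannot take us further. We now use the independence of the components, in the model of \citet{GM} with weights added.

\begin{assumption}\label{ass}
The vectors $u_1,\dots,u_k$ are independent with law $\mathcal N(0,I/d)$, and $k\le100d$. The weights are arbitrary deterministic positive numbers.
\end{assumption}

An event holds \textit{with overwhelming probability} if its probability is at least $1-e^{-cd}$ for all $d\ge d_0$. Here $c>0$ and $d_0$ may depend on the parameters fixed in the statement, but not on $k$ or on the weights. In the proofs we add components of weight zero, so that $k=100d$. We denote the standard normal density by $\gamma$ and its upper tail by $\bPhi$.

For a $d\times m$ matrix with independent $\mathcal N(0,1/d)$ entries, the singular values lie within $\sqrt{m/d}+x$ of $1$ with probability at least $1-2e^{-dx^2/2}$ \citep[Theorem II.13]{DS}. By a union bound over subsets, for each $\varepsilon\in(0,1/2]$ there is $\delta_0\in(0,1)$ such that, with overwhelming probability,
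\begin{equation}\label{eq:rip}
\|U\|\le12,\qquad \|U_S^TU_S-I\|\le\varepsilon\quad\text{whenever }|S|\le\delta_0d,
\end{equation}
where $U_S$ consists of the columns indexed by $S$.

The proof has two steps. We first show that at every stable point only a small fraction of the $\rho_i$ are non-negligible. The corresponding components are nearly orthonormal by \eqref{eq:rip}, so the argument of Theorem~\ref{thm:det} then applies as if $B$ were close to $1$.

The first step uses the Kac--Rice method, which \citet{GM} brought to this problem and which \citet{MBB} and \citet{AMS} developed for $k$ proportional to $d$. We follow \citet{MS} in expressing the log-determinant through the Stieltjes transform and in using Lagrange multipliers to reach a one-dimensional integral; see also \citet{MBoB}. The theorems of \citet{MS} assume a loss with bounded second derivative and give trivialization for large $k/d$, so they do not apply here. The new ingredients are the uniformity in the weights, the estimate in Lemma~\ref{lem:scalar}, and the passage from sparsity of $(\rho_i)$ to a single component.

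\subsection{Three estimates}

For $w\in\M$ with $\mu>0$, let $t_i=\sqrt d\,c_i$ and $\sigma^2=\sum_i\rho_i^2c_i^2$. If $w$ is stationary, define
\[
J(w)=e^{d/2}\,\sigma^{-(d-1)}\,\big|\det\big((I-H)|_{w^\perp}\big)\big|\,\prod_{i=1}^k\gamma(t_i).
\]
The first lemma is a form of the Kac--Rice upper bound. It says that $J$ is unlikely to be small at any stationary point.

\begin{lemma}\label{lem:KR}
Let $p:\R^k\to[0,\infty)$ be deterministic and lower semicontinuous. The probability that some stationary point with $\mu>0$ has $J(w)<p(t_1,\dots,t_k)$ is at most $\sqrt2\int p$.
\end{lemma}

The second lemma bounds the determinant at all stable points at once. For $\beta\ge1$ let
\[
W_\beta(s)=(1-s)\exp\Big(-\frac{(\beta-1)s}{1-s}\Big)\quad(0\le s<1),\qquad W_\beta(s)=0\quad(s\ge1).
\]

\begin{lemma}\label{lem:det}
Fix $\delta>0$ and a finite set $\mathcal B\subset[1,\infty)$ containing $1$. With overwhelming probability, the following holds for all $D\in[0,6]^k$. Let $h_1\le\dots\le h_d$ be the eigenvalues of $\sum_iD_iu_iu_i^T$. If $h_{d-1}\le1$, then there is $g_*\in[1/2,11]$ such that
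\begin{equation}\label{eq:det}
\frac1d\sum_{j<d}\log(1-h_j)\le\beta(g-1)-\log g+\frac1d\sum_{i=1}^k\log\big(W_\beta(gD_i)+\delta\big)+\delta
\end{equation}
holds for $g=g_*$ and all $\beta\in\mathcal B$, and also for $\beta=1$ and all $g\in[1/2,g_*]$.
\end{lemma}

The third lemma is the source of the constant $100$. For $\beta\ge1$, $\zeta\ge\beta^2$ and $\ell\ge0$, write $s=\ell t^2$ and define
\begin{gather*}
\pi_{\beta,\zeta}(t;\ell)=\gamma(t)\exp\Big(\frac{\beta st^2}3-\frac{\zeta s^2t^2}{18}\Big),\qquad
Z(\beta,\zeta)=\sup_{\ell\ge0}\int_\R\pi_{\beta,\zeta}(t;\ell)\,W_\beta(s)\,dt,\\
\Sigma(q;\beta,\zeta)=\frac12-\frac12\log q-\beta+\frac{\zeta q}2.
\end{gather*}
The weight $\lambda_i$ will enter only through $\ell$. The supremum over $\ell$ therefore handles all weights.

\begin{lemma}\label{lem:scalar}
We always have $\int_\R\pi_{\beta,\zeta}(t;\ell)\,dt\le7$. Moreover, for every $q\in(0,1)$ there are $\beta\ge1$ and $\zeta\ge\beta^2$ such that $\Sigma(q;\beta,\zeta)+100\log Z(\beta,\zeta)<0$.
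\end{lemma}

Lemmas~\ref{lem:KR} and~\ref{lem:det} are proved in Appendix~\ref{app:helper}, and Lemma~\ref{lem:scalar} in Appendix~\ref{app:scalar}.

\subsection{Absence of spurious local minima}

\begin{lemma}\label{lem:sparse}
Fix $\rho_0,\delta_0\in(0,1)$. With overwhelming probability, every stable point has at most $\delta_0d$ indices $i$ with $\rho_i>\rho_0$.
\end{lemma}
\begin{proof}
\textit{Step 1: choice of multipliers.} For $\eta\in[0,1]$, define $Z_\eta(\beta,\zeta)$ like $Z(\beta,\zeta)$, with the extra factor $e^{\eta\mathbf 1\{s>\rho_0\}}$ in the integrand. Taking $\ell=0$ shows that $Z_\eta\ge1$. We claim that every $q\in(0,1]$ admits a triple $(\beta,\zeta,\eta)$ with
\begin{equation}\label{eq:neg}
\Sigma(q;\beta,\zeta)-\eta\delta_0+100\log Z_\eta(\beta,\zeta)<0.
\end{equation}
For $q<1$, use Lemma~\ref{lem:scalar} with $\eta=0$. For $q=1$, take $\beta=\zeta=1$, so that $\Sigma=0$. If $\ell=L^{-2}$, the substitution $y=t-\ell t^3/3$ bounds the integral in $Z_\eta(1,1)$ by
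\[
1-2\bPhi(2L/3)+2(e^\eta-1)\bPhi(Ly_1),\qquad y_1=\sqrt{\rho_0}\,(1-\rho_0/3).
\]
Choose $L_0$ with $2\bPhi(L_0y_1)\le\delta_0/400$, and then $\eta>0$ with $e^\eta-1\le2\bPhi(2L_0/3)$. The bound is at most $1$ for $L\le L_0$, and at most $1+\eta\delta_0/200$ for $L\ge L_0$. This proves \eqref{eq:neg}.

By continuity in $q$ and compactness, there are $c>0$ and a finite list of triples such that, for each $q\in[1/576,1]$, some triple makes the left side of \eqref{eq:neg} at most $-3c$. For $q=1$ we can require this triple to have $\beta=1$. Let $\mathcal B$ be the set of values of $\beta$ in the list, and let $\delta=c/2000$. We work on the event of Lemma~\ref{lem:det} and on \eqref{eq:rip} with $\varepsilon=1/2$. From the latter we use only $\|U\|\le12$ and $1/2\le\|u_i\|^2\le2$.

\textit{Step 2: a bound on $J$.} Suppose that a stable point $w$ has more than $\delta_0d$ indices with $\rho_i>\rho_0$. Lemma~\ref{lem:rho} gives $\rho_i\le2$, and \eqref{eq:cond} then gives $1/12\le\sigma\le\sqrt2$. Apply Lemma~\ref{lem:det} with $D_i=3\rho_i$, so that $h_1,\dots,h_{d-1}$ are the eigenvalues of $H$ on $w^\perp$. Put
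\[
g=\min\{g_*,1/\sigma\}\ge1/2,\qquad q=g^2\sigma^2\in[1/576,1],
\]
and take the triple assigned to $q$. If $q<1$ then $g=g_*$, and if $q=1$ then $\beta=1$. So \eqref{eq:det} holds in both cases.

Let $g'$ be the largest number not exceeding $g$ with $d\log(g'/\mu)\in\mathbb Z$. By uniform continuity, replacing $g$ by $g'$ changes the right side of \eqref{eq:det} by $o(1)$, uniformly in $w$ and in the weights. Set
\[
\ell=\frac{3g'}{\mu d},\qquad s_i=\ell\lambda_it_i^2=3g'\rho_i\ge\rho_i.
\]
Then $\frac1d\sum_is_it_i^2/3=g'$ and $\frac1d\sum_is_i^2t_i^2/9=g'^2\sigma^2=q+o(1)$. Define
\[
\Pi(t)=\prod_{i=1}^k\frac{\pi_{\beta,\zeta}(t_i;\ell\lambda_i)\,\big(W_\beta(s_i)+\delta\big)\,e^{\eta\mathbf 1\{s_i>\rho_0\}}}{Z_\eta(\beta,\zeta)}.
\]
Substituting \eqref{eq:det} and the two identities into the definition of $J$ gives
\[
\frac1d\log\frac{J(w)}{\Pi(t)}\le\Sigma(q;\beta,\zeta)-\eta\delta_0+100\log Z_\eta(\beta,\zeta)+\delta+o(1)<-2c
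\]
for large $d$. For a fixed triple and a fixed $\ell$, the function $\Pi$ is deterministic, positive and lower semicontinuous. By Lemma~\ref{lem:scalar}, $\int\Pi\le(1+7e\delta)^{100d}\le e^{cd}$.

\textit{Step 3: the number of scales.} Some index has $\rho_ic_i^2\ge1/k$. Both $\rho_i$ and $c_i^2$ are at most $2$, so $\mu/\lambda_i=c_i^2/\rho_i\in[1/(4k),4k]$ for this index. Hence, whatever the weights are, $\ell$ belongs to a deterministic set of size $\bO(kd\log k)$. Let $p$ be $e^{-2cd}$ times the sum of $\Pi$ over these values of $\ell$ and over the triples in the list. Then $J(w)<p(t)$, and $\int p=\bO(kd\log k)\,e^{-cd}$. Lemma~\ref{lem:KR} finishes the proof.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
For every $\epsilon>0$ there are $c>0$ and $d_0$, depending only on $\epsilon$, such that the following holds under Assumption~\ref{ass} for all $d\ge d_0$. With probability at least $1-e^{-cd}$, every stable point $w$ of \eqref{eq:opt}, and in particular every local minimizer, satisfies
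\[
\min_i\dist(w,u_i)\le\epsilon.
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=\min\{1/2,\epsilon^2/10\}$, take $\delta_0$ from \eqref{eq:rip}, and apply Lemma~\ref{lem:sparse} with $\rho_0=\varepsilon/144$. At a stable point, the set $S=\{j:\rho_j>\rho_0\}$ has at most $\delta_0d$ elements. Choose $i$ with the largest $\rho_i$; it has positive weight. By \eqref{eq:cond} and \eqref{eq:rip},
\[
1=\sum_j\rho_jc_j^2\le144\rho_0+\rho_i\sum_{j\in S}c_j^2\le\varepsilon+(1+\varepsilon)\rho_i.
\]
Lemma~\ref{lem:rho} now gives $1+2r_i^2\le(1+\varepsilon)/(1-\varepsilon)^2\le1+10\varepsilon$. Hence $\dist(w,u_i)^2\le2r_i^2\le\epsilon^2$.
\end{proof}

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{ass}, with probability $1-\bO(d^{-10})$, every local minimizer is within
\[
\bO(\kappa\sqrt k\,\tau^3)=\bO\Big(\kappa\sqrt{k\log^3d/d^3}\Big)
\]
of some $\pm\bar u_i$. If also $\kappa\le c\,d^{2/3}/\log d$ for a small absolute constant $c$, then there are exactly $2k$ local minimizers, one near each $\pm\bar u_i$.
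\end{corollary}
\begin{proof}
Rewrite $T$ with unit components $\bar u_i$ and weights $\lambda_i\|u_i\|^4$. By \eqref{eq:rip}, the new weight ratio is at most $16\kappa$, and $B\le288$. With probability $1-\bO(d^{-10})$ we have $\tau=\bO(\sqrt{\log d/d})$. Theorem~\ref{thm:main} with $\epsilon=1$ gives $\max_i|\bar u_i^Tw|\ge1/2$ at every stable point. The first claim now follows from Lemma~\ref{lem:dich}. The second follows from Lemma~\ref{lem:count} with $b=1/2$ and $r=\bO(\kappa\log^{3/2}d/d)$.
\end{proof}

\begin{remark}
Unlike the constant $3$ in Theorem~\ref{thm:det}, the constant $100$ is not claimed to be optimal. It was chosen so that Appendix~\ref{app:scalar} can be checked with a calculator.
\end{remark}

\appendix

\section{Proofs of the Helper Lemmas}\label{app:helper}

\begin{proof}[Proof of Lemma~\ref{lem:KR}]
On the open set $\{\mu>0\}\subset\M$, define the lower semicontinuous function
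\[
\Psi(w)=e^{-d/2}(\mu\sigma)^{d-1}\,p(t)\Big/\prod_i\gamma(t_i).
\]
Let $v_r$ be the volume of a ball of radius $r$ in $\R^{d-1}$, and let
\[
N_r=\frac1{v_r}\int_{\{\mu>0\}}\Psi(w)\,\mathbf 1\{\|\nabla_\M f(w)\|\le r\}\,dw.
\]

Suppose that $w_0$ is stationary, with Hessian $M$ on $w_0^\perp$, and that $J(w_0)<p(t)$. This inequality says that $|\det M|<\Psi(w_0)$. In normal coordinates $x$ at $w_0$, the gradient has norm $\|Mx\|+\bO(\|x\|^2)$. Rescaling $x$ by $r$ and applying Fatou's lemma gives
\[
\liminf_{r\to0}N_r\ge\Psi(w_0)\,\frac{\operatorname{vol}\{x:\|Mx\|<1\}}{v_1}\ge1.
\]
This includes singular $M$, for which the volume is infinite.

For fixed $w$ we have $t\sim\mathcal N(0,I_k)$. Given $t$, the gradient is a centered Gaussian vector in $w^\perp$ with covariance $(\mu\sigma)^2I/d$, because $(\mu\sigma)^2=\sum_i\lambda_i^2c_i^6$. Its density is at most $(d/2\pi)^{(d-1)/2}(\mu\sigma)^{-(d-1)}$. Therefore
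\[
\mathbb EN_r\le\frac{2\pi^{d/2}}{\Gamma(d/2)}\,e^{-d/2}\Big(\frac d{2\pi}\Big)^{(d-1)/2}\int p\le\sqrt2\int p,
\]
where we used $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$. Fatou's lemma along $r=1/n$ and Markov's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
\textit{Step 1: uniform concentration.} Let $\mathcal F$ be the set of $1$-Lipschitz functions on $[0,\infty)$ that vanish on $[2,\infty)$. Put
\[
X_{D,\varphi}=\frac1d\sum_{j=1}^d\varphi(\sqrt{h_j}),\qquad \Delta=\sup_{D\in[0,6]^k,\ \varphi\in\mathcal F}|X_{D,\varphi}-\mathbb EX_{D,\varphi}|.
\]
The numbers $\sqrt{h_j}$ are the singular values of $U\operatorname{diag}(D)^{1/2}$. Hence $X_{D,\varphi}$ is a $(\sqrt6/d)$-Lipschitz function of the standard Gaussian matrix $\sqrt d\,U$. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2d^2/12}$.

Changing each $\sqrt{D_i}$ by at most $x$ changes $X_{D,\varphi}$ by at most $x\|U\|$. For fixed $x$, the vectors $(\sqrt{D_i})$ have an $x$-net of size $e^{\bO(d)}$ in the supremum norm, and $\mathcal F$ has a finite $x$-net. Since $\mathbb E\|U\|\le11$, and $\|U\|\le12$ with overwhelming probability, a union bound shows that for each fixed $x>0$ we have $\Delta\le x$ with overwhelming probability.

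It remains to show that the conclusion holds whenever $\Delta$ is small enough and $d$ is large enough. Otherwise there is a sequence of counterexamples $(U,D)$ with $d\to\infty$ and $\Delta\to0$. Along a subsequence, the measure that puts mass $1/d$ at each $D_i$ converges weakly to a measure $\nu$ of mass $100$ on $[0,6]$.

\textit{Step 2: the limiting spectrum.} By the Marchenko--Pastur theorem \citep{SB}, the expected spectral distributions for this deterministic sequence $D$ converge to a probability measure $m$. Its transform $G(z)=\int(z-x)^{-1}dm(x)$ satisfies
\begin{equation}\label{eq:MP}
z=\frac1G+\int\frac{x}{1-xG}\,d\nu(x).
\end{equation}
For real $z$ to the right of the support of $m$, the point $1/G(z)$ lies outside the support of $\nu$, and \eqref{eq:MP} still holds \citep[Theorem 4.1]{SC}. (This is immediate if $\nu$ is concentrated at $0$.)

Since $\Delta\to0$ and $h_{d-1}\le1$, the measure $m$ is supported on $[0,1]$, and the spectral distributions of the counterexamples converge to $m$. On $(1,\infty)$, the function $G$ has negative derivative, tends to $0$, and satisfies $G\ge1/z$. By continuity from $z=\infty$, we have $xG<1$ on the support of $\nu$. Differentiating \eqref{eq:MP} gives $\int(\frac{xG}{1-xG})^2d\nu<1$. By Cauchy--Schwarz,
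\begin{equation}\label{eq:zG}
zG=1+\int\frac{xG}{1-xG}\,d\nu\le11.
\end{equation}

\textit{Step 3: the log-determinant.} For $z>1$ and $0<g\le G(z)$, let
\[
F_z(g)=zg-1-\log g+\int\log(1-gx)\,d\nu(x).
\]
If $g=G(z')$ with $z'\ge z$, then \eqref{eq:MP} gives $F_z'(g)=z-z'$. So $F_z$ decreases on $(0,G(z)]$ and has derivative zero at $G(z)$. Moreover,
\[
\int\log(z-x)\,dm(x)=F_z(G(z)),
\]
because both sides have derivative $G(z)$ and their difference vanishes at infinity. By \eqref{eq:zG}, for every $\beta\ge1$,
\[
F_z(G)=\beta(zG-1)-\log G+\int\log W_\beta(xG)\,d\nu(x).
\]
Fix $z\in(1,2]$ with $11(z-1)\max\mathcal B\le\delta/2$, and set $g_*=G(z)\in[1/2,11]$. For every pair $(g,\beta)$ allowed in the lemma we obtain
\[
\limsup\frac1d\sum_{j<d}\log(1-h_j)\le F_z(g_*)\le\beta(g-1)-\log g+\int\log\big(W_\beta(gx)+\delta\big)\,d\nu+\frac\delta2.
\]
The sum on the right of \eqref{eq:det} converges to the last integral, uniformly in $g\in[1/2,11]$. Thus \eqref{eq:det} holds far enough along the sequence, which is a contradiction.
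\end{proof}

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Write $\beta=1+\theta$ and $\zeta=\beta^2+C\theta^2$, with $\theta>0$ and $C\ge0$. For $v\in[0,1)$, put $s=v^2$ and
\[
a=\frac{\theta s}{1-s},\qquad W=(1-s)e^{-a},\qquad Y=v\Big(1-\frac{\beta s}3\Big),\qquad V(v)=\int_0^vW,\qquad E=V-Y.
\]
Primes denote derivatives in $v$. The integral in the definition of $Z$ equals $1$ if $\ell=0$. If $\ell=L^{-2}$, the substitution $t=Lv$ turns it into
\begin{equation}\label{eq:ZL}
Z_L=2\int_0^1L\,\gamma\Big(L\sqrt{Y^2+C\theta^2v^6/9}\Big)\,W\,dv.
\end{equation}
We compare this with the exact integral
\begin{equation}\label{eq:exact}
2\int_0^1L\,\gamma(LV)\,W\,dv=1-2\bPhi(LV(1)).
\end{equation}

We first record some properties of $E$. We have $E'=(1-s)(e^{-a}-1+a)\ge0$ and
\[
\frac{E'}{v^4}=\frac{\theta^2}{1-s}\int_0^1(1-x)e^{-ax}dx=\theta\,\frac{\theta+a}{1+a}\Big(1-\int_0^1xe^{-ax}dx\Big).
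\]
The first expression shows that $E/\theta^2$ decreases in $\theta$. The second shows that, for $\theta\le1$, the ratio $E'/v^4$ increases in $v$ and is at most $1$. In that case $E/v^5$ also increases, and $E\le vE'/5$. Next, the second derivative of $(3+a)e^{-a}$ is at most $1$, so $(3+a)e^{-a}\le3-2a+a^2/2$. Equivalently, $e^{-a}-1+a\le a^2/(2+2a/3)$. Hence
\begin{equation}\label{eq:E}
E\le\frac{v^5}5\qquad\text{and}\qquad E\le\frac{\theta^2v^5}{10(1-s)(1+a/3)}\qquad(\theta\le1).
\end{equation}

\begin{lemma}\label{lem:large}
If $\theta\ge1$ and $C=9/4$, then $Z(\beta,\zeta)\le1$.
\end{lemma}
\begin{proof}
By \eqref{eq:ZL} and \eqref{eq:exact}, it suffices to show that $V^2-Y^2=E(V+Y)\le\theta^2v^6/4$. Both $E/\theta^2\ge0$ and $V+Y$ decrease in $\theta$, and $V+Y\ge0$ at $\theta=1$. So we may take $\theta=1$. Then $(1-s)(1+a/3)=1-2s/3=Y/v$, and \eqref{eq:E} gives $2YE+E^2\le v^6/5+v^{10}/25\le v^6/4$.
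\end{proof}

In the next two lemmas $C=0$ and $\theta\le2/3$. Define
\[
\psi=\frac{e^{-a}}{1+a/3}\Big(1-\frac{\beta s}3\Big)^{-6},\qquad Q(\theta)=\int_{1/\sqrt{15}}^1\psi\,\frac{dv}v,\qquad A(\theta)=\frac{11}5\,\theta^2Q(\theta)V(1)^4.
\]

\begin{lemma}\label{lem:small}
Let $0<\theta\le2/3$ and $n\ge12$. If $A(\theta)\le A_n:=\frac12n^{5/2}\gamma(\sqrt n)$, then
\[
Z(\beta,\beta^2)\le1+\frac{n-3}{n^2(n+1)}\,A(\theta).
\]
\end{lemma}
\begin{proof}
Suppose first that $L^2\le12$, and let $Y_0=v-v^3/3$. Since $Y=Y_0-\theta v^3/3$,
\[
\gamma(LY)\le\gamma(LY_0)\,e^{L^2\theta s^2/3}\le\gamma(LY_0)\,e^{a},
\]
where we used $4s(1-s)\le1$. So $\gamma(LY)W\le\gamma(LY_0)Y_0'$, and $Z_L\le1$.

Now let $L^2\ge12$. Put $\chi(u)=u^7\gamma(u)$ and $K(y)=\int_0^1W\,\mathbf 1\{Y<y<V\}\,dv$. Since $\gamma(LY)-\gamma(LV)=\int_Y^VL^2y\,\gamma(Ly)\,dy$, equations \eqref{eq:ZL} and \eqref{eq:exact} give
\begin{equation}\label{eq:K}
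Z_L=1-2\bPhi(LV(1))+\frac2{L^4}\int_0^\infty\chi(Ly)\,\frac{K(y)}{y^6}\,dy.
\end{equation}

Let $y_0=1/(3\sqrt\beta)\ge1/\sqrt{15}$. The function $Y$ increases to $2y_0$ on $[0,\beta^{-1/2}]$, and then decreases to $Y(1)\ge4/9>y_0$. Therefore $K(Y(v))\ge E(v)$ for $v\le\beta^{-1/2}$, with equality when $Y(v)\le y_0$. Also $E/Y^5$ increases in $v$. With $\varrho=K(y_0)/y_0^5$, it follows that $K(y)\le\varrho y^5$ on $[0,y_0]$ and $K(y)\ge\varrho y^5$ on $[y_0,2y_0]$. We have $\int_0^\infty\chi(u)\,du/u=15/2$ and $\chi\le\chi(\sqrt7)<11$. Hence
\[
\int_0^\infty\chi(Ly)\frac{K(y)}{y^6}\,dy\le\frac{15}2\varrho+11\int_{y_0}^\infty\frac{K(y)-\varrho y^5\mathbf 1\{y\le2y_0\}}{y^6}\,dy\le11\int_{y_0}^\infty\frac{K(y)}{y^6}\,dy,
\]
because $11\log2>15/2$. Since $V\le v$, Fubini's theorem and \eqref{eq:E} give
\[
\int_{y_0}^\infty\frac{K(y)}{y^6}\,dy\le\int_{y_0}^1\frac{WE}{Y^6}\,dv\le\frac{\theta^2}{10}\,Q(\theta).
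\]
Let $R=LV(1)$. As $V(1)\ge2y_0>1/2$, we have $R\ge\sqrt3$. By \eqref{eq:K},
\[
Z_L-1\le\frac{A(\theta)}{R^4}-2\bPhi(R)\le\frac{A(\theta)}{A_n}\Big[\frac{A_n}{R^4}-2\bPhi(R)\Big].
\]
The bracket has derivative $2R^{-5}(R^5\gamma(R)-2A_n)$. The function $R^5\gamma(R)$ is unimodal with mode $\sqrt5$, and its value at $\sqrt3$ exceeds $1>2A_n$. So the maximum of the bracket on $[\sqrt3,\infty)$ is attained at $R=\sqrt n$. By $\bPhi(R)\ge R\gamma(R)/(R^2+1)$, this maximum is at most $A_nn^{-2}(1-\frac4{n+1})$.
\end{proof}

\begin{lemma}\label{lem:num}
We have $A(2/3)\le0.246$, and $A(\theta)\le1.58\,\theta^2e^{-3\theta/2}$ for $0<\theta\le2/3$.
\end{lemma}
\begin{proof}
For fixed $v$, both $\psi$ and $W$ are log-convex in $\theta\in[0,2/3]$. So is $A(\theta)/\theta^2=\frac{11}5QV(1)^4$. It suffices to bound this function by $1.58$ at $\theta=0$, and by $0.552<1.58/e$ at $\theta=2/3$.

At $\theta=0$ we have $V(1)=2/3$ and $\psi/s=1/s+\frac13\sum_{j=1}^6(1-s/3)^{-j}$. The last term is at least $2$, so
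\[
2Q(0)=\int_{1/15}^1\frac{\psi}{s}\,ds\le\log15+\log\frac32+\sum_{j=1}^5\frac{(3/2)^j-1}j-\frac2{15}<7.24.
\]
Finally, $\frac{11}5\cdot3.62\cdot\frac{16}{81}<1.58$.

At $\theta=2/3$, direct evaluation gives the following upper bounds.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$v$ & 0.3 & 0.4 & 0.5 & 0.6 & 0.7 & 0.8 & 0.9\\
\midrule
$W$ & 0.852 & 0.740 & 0.601 & 0.440 & 0.269 & 0.111 & 0.012\\
$\psi$ & 1.25 & 1.48 & 1.83 & 2.34 & 2.93 & 3.06 & 1.09\\
\bottomrule
\end{tabular}
\end{center}
The function $W$ is convex in $s$, since $d^2W/ds^2=\theta^2e^{-a}/(1-s)^3$. Bounding it by its chord in $s$ gives
\[
\int_x^yW\,dv\le(y-x)\,\frac{(x+2y)W(x)+(2x+y)W(y)}{3(x+y)}.
\]
Summing over the nodes $0,0.3,0.4,\dots,0.9,1$, with $W(0)=1$ and $W(1)=0$, yields $V(1)\le0.547$.

Next,
\[
\frac{d\log\psi}{ds}=\frac{30\,(1-\omega(s))}{9-5s},\qquad \omega(s)=\frac{12-10s}{1-s}\cdot\frac{9-5s}{1-s}\cdot\frac1{45(9-7s)}.
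\]
The function $\omega$ is increasing, and $\omega(0.58)<1<\omega(0.6)=25/24$. So $\psi$ is unimodal. Its mode has $s\in[0.58,0.6]$, and hence $v\in[0.7,0.8]$. For $s\in[0.58,0.6]$ the derivative above is at least $-5/24$. Comparing with the value at $s=0.6$, we get $\max\psi\le\frac34e^{-1}(3/2)^6e^{1/240}<3.16$. Therefore
\begin{align*}
Q(2/3)\le{}&1.25\log(0.3\sqrt{15})+1.48\log\tfrac43+1.83\log\tfrac54+2.34\log\tfrac65\\
&+2.93\log\tfrac76+3.16\log\tfrac87+3.06\log\tfrac98+1.09\log\tfrac{10}9<2.8.
\end{align*}
Finally, $\frac{11}5\cdot2.8\cdot0.547^4<0.552$ and $\frac49\cdot0.552<0.246$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
For the first claim we may assume $\ell>0$, and we write $\beta\ell=L^{-2}$. Since $\zeta\ge\beta^2$, we have $\pi_{\beta,\zeta}(t;\ell)\le\gamma(y)$ with $y=t-t^3/(3L^2)$. The set where $|dy/dt|\ge1/2$ consists of three intervals, and each contributes at most $2$ to the integral. The remaining set has length at most $2L$, and $|y|\ge L/2$ on it. It contributes at most $2L\gamma(L/2)\le1$.

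For the second claim, note that
\[
\Sigma=\tfrac12(q-1-\log q)-\theta(1-q)+\tfrac12(1+C)q\theta^2,
\]
which is convex in $q$ for fixed $\theta$ and $C$. Note also that $A_{12}>0.246$, $A_{14}>0.133$ and $A_{16}>0.068$. There are four cases. The first uses Lemma~\ref{lem:large}. The others take $C=0$ and use Lemmas~\ref{lem:small} and~\ref{lem:num}.
\begin{itemize}
\item $0<q\le1/4$. Take $C=9/4$ and $\theta=\frac{1-q}{3q}\ge1$. Then $Z\le1$ and $\Sigma=\frac12(q-1-\log q)-\frac{11(1-q)^2}{72q}$. This expression increases on $(0,1/4]$ and is below $-0.02$ at $q=1/4$.

\item $1/4\le q\le1/2$. Take $\theta=2/3$. Then $\Sigma<-0.125$ at both endpoints, and hence on the whole interval. With $n=12$ we get $100\log Z\le100\cdot\frac9{1872}\cdot0.246<0.12$.

\item $1/2\le q\le0.64$. Take $\theta=1/3$. Then $\Sigma<-0.041$ at both endpoints, and $A(1/3)\le0.1065$. With $n=14$ we get $100\log Z\le100\cdot\frac{11}{2940}\cdot0.1065<0.04$.

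\item $0.64\le q<1$. Take $\theta=q^{-1/2}-1\in(0,1/4]$. Then $\Sigma=\log(1+\theta)-\theta\le-\frac{\theta^2}{2(1+\theta)}$ and $A(\theta)\le0.068$. With $n=16$ we get
\[
100\log Z\le100\cdot\frac{13}{4352}\cdot1.58\,\theta^2e^{-3\theta/2}\le\frac{0.48\,\theta^2}{1+\theta}.
\]
\end{itemize}
In every case $\Sigma+100\log Z<0$.
\end{proof}

\end{document}
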